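# Born-Again Trees Are PSPACE-Complete, Even for Decision Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree ensemble is easier to audit once it has been rewritten as one decision tree with identical predictions. Vidal, Pacheco and Schiffer proved that finding the smallest such tree is NP-hard, whether size means depth, number of leaves, or a hierarchy of the two. We show that all these problems are PSPACE-complete. This holds even for two-class weighted ensembles of decision stumps, for which a candidate tree can be checked in polynomial time. We also prove that minimizing depth is PSPACE-complete when the ensemble consists of a single tree. Finally, for equally weighted trees of depth two on $p$ features, it is PSPACE-hard to approximate the minimum number of leaves within a factor $2^{p^{1-\varepsilon}}$.

## 1. Introduction

Random forests and boosted models predict by a vote among many trees, which makes their decisions hard to follow. The same classifier can always be represented by a single tree, and one would like this tree to be small. Vidal, Pacheco and Schiffer (2020) formalized the task as follows, where $F_{\mathcal T}$ denotes the classifier defined by an ensemble $\mathcal T$ on $\mathbb R^p$.

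**Problem 1 (Born-again tree ensemble).** Call a decision tree *faithful* if it agrees with $F_{\mathcal T}$ everywhere on $\mathbb R^p$. Given $\mathcal T$, find a faithful tree of minimum size.

Size may be depth, number of leaves, or either lexicographic combination of the two. Since an optimal tree can be exponentially large, we study the optimal *value*. The associated decision problem asks whether this value is at most a bound given in binary. A *stump* is a tree of depth at most one.

**Theorem 1.** *Problem 1 is PSPACE-complete for depth, for the number of leaves, and for both hierarchies. This holds even for weighted ensembles of stumps with two classes.*

The earlier NP-hardness proof rests on the difficulty of checking faithfulness. That difficulty is absent here: a two-class stump ensemble is the sign of an additive function, whose extremes on a box are easy to compute. Theorem 1 uses weights written in binary. The next result needs no weights and also covers approximation.

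**Theorem 2.** *For every fixed $\varepsilon>0$, the following tasks are PSPACE-hard.*

*(a) Approximating the minimum depth within an additive error $p^{1-\varepsilon}$, when $\mathcal T$ is a single tree with two classes and binary features.*

*(b) Approximating the minimum number of leaves within a factor $2^{p^{1-\varepsilon}}$, when all weights are equal and each feature has at most two split levels. This holds for trees of depth two with two classes, and also for stumps with polynomially many classes.*

The optimum is at most $p$ in (a) and at most $3^p$ in (b), so the exponents are essentially best possible. All proofs appear in the supplementary material.

### 1.1. State of the Art

**Simplifying tree ensembles.** Born-again trees originate with Breiman and Shang (1996). Vidal et al. (2020) required exact faithfulness, gave a dynamic program, and proved NP-hardness using equally weighted trees of depth three. Recent work studies related forms of compression (Akkerman et al., 2026; McTavish et al., 2026). The survey of Vidal and Ferry (2026) describes Problem 1 as NP-hard.

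**Minimizing a given tree.** Finding an equivalent tree with the fewest leaves is NP-hard (Zantema and Bodlaender, 2000), even within any constant factor (Sieling, 2008; see also Koch et al., 2023).

**Query complexity.** The closest result is due to Loff and Milovanov (2025), who proved that computing the decision tree depth of a function given by a Boolean *circuit* is PSPACE-complete. Chan (2013) and Chan et al. (2015) proved PSPACE-completeness for the depth needed to find a falsified clause of an unsatisfiable formula.

**Summary.** These PSPACE-hardness results concern depth, and their inputs are general circuits or search problems. To our knowledge, no such result has been published for stumps, for a single input tree, or for the number of leaves in Problem 1.

### 1.2. Contributions

Our contribution is threefold. First, we settle the complexity of Problem 1 for every objective, at the smallest nontrivial tree depth and number of classes. Second, we show that depth minimization keeps its full complexity with only one input tree. Third, we prove nearly optimal inapproximability results.

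We borrow several ideas. Like Loff and Milovanov, we simulate a quantified formula by the game between a tree and an adversary. Theorem 3 combines gate variables (Tseitin, 1968) with the digit packing of knapsack reductions (Karp, 1972). Section 3.2 passes through a game against nature (Papadimitriou, 1985). Theorem 2 starts from the theorem of Chan et al. (2015). It also uses the parity argument for evasiveness (Rivest and Vuillemin, 1976) and the conversion of depth into size by substitution (Pudlák and Impagliazzo, 2000; Urquhart, 2011).

## 2. Fundamentals

We write $[\cdot]$ for the indicator of a condition, and $D$ and $L$ for the minimum depth and the minimum number of leaves of a faithful tree.

**Tree ensemble.** Each tree has a positive integer weight, and each split compares one feature with a threshold. The class with the largest total vote wins, and ties go to the smaller index.

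**Cells and regions.** Our ensembles split at half-integers, so they define functions on a finite integer grid of *cells*. A *region* is a product of intervals of this grid. A faithful tree can be restricted to the grid without growing. We therefore assume that every split divides its region into two nonempty regions.

**Scores.** Suppose that each class has a score that is an integer combination of conjunctions of at most $\delta$ threshold tests. Then the class of highest score is the prediction of an ensemble of depth at most $\delta$.

Indeed, for a conjunction $I$ in the score of class $c$, take one tree for each class $c'$, voting for $c$ if $I$ holds and for $c'$ otherwise. With $K$ classes, this raises $c$ by $K\cdot I$ relative to the others. The coefficient of $I$ serves as the weight, and a negative coefficient is handled by raising all other classes. Polynomially bounded weights can be replaced by repeated trees.

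A function is *additive* if it is a sum of functions of one variable each. For every additive integer function $h$, the classifier $[h>0]$ is thus a two-class stump ensemble.

**Circuits.** Consider *main variables* $y_1,\dots,y_s$ with *labels* in $\{1,2,3,4\}$. We describe a set of *accepted* label vectors by a circuit of binary NAND gates. Its inputs are the bits $[y_j\le l]$ for $l=1,2,3$, and each input feeds at least one gate.

Each gate receives an *auxiliary variable* with labels in $\{0,\dots,R\}\times\{0,1\}^2$. The first component of such a label is its *tag*.

**Theorem 3.** *Let $\kappa(y)$ be an additive integer function that is nonincreasing in each label and lies in $\{0,\dots,R\}$ on accepted vectors. In time polynomial in $R$ and in the descriptions of $\kappa$ and the circuit, one can construct an additive integer function $E$ of the main and auxiliary variables with the following properties.*

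1. *$E=0$ if and only if $y$ is accepted and each auxiliary label consists of $\kappa(y)$ and the two values entering its gate.*
2. *The summand of each main variable is strictly decreasing in its label.*
3. *The summand of each auxiliary variable is injective, and labels with larger tags have smaller values.*

**Walls.** We turn each variable into a feature whose cells either carry a label or are *walls*. The summand at a wall is chosen below those of all labels, and so negative that $E\le-1$ whenever some coordinate is a wall. These are the *core features*. A core cell is *accepted* if $E=0$ there. Each construction adds *tail features*, which affect the prediction only at accepted core cells.

## 3. Methodology

Sections 3.1 and 3.2 reduce from the PSPACE-complete problem (Stockmeyer and Meyer, 1973) of deciding the truth of
$$\Psi=\exists a_1\forall b_1\cdots\exists a_n\forall b_n\ \psi(a,b).$$
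The tree plays the existential player and chooses its moves through the order of its splits. Special accepted cells, called *stops*, penalize a tree that looks ahead before moving.

### 3.1. Depth

Round $i\in\{1,\dots,n\}$ has three main features $u_i,v_i,w_i$ with cells $0,\dots,4$. Cells $0$ and $4$ are walls. Cells $1,2,3$ carry the labels $1,3,2$, so cell $2$ has a smaller summand than cells $1$ and $3$. In this subsection we describe vectors by their cell numbers.

Round $i$ is *played* with values $(a_i,b_i)$ if $w_i=1+b_i$ and
$$(u_i,v_i)=(3,2)\ \text{ for }a_i=0,\qquad (u_i,v_i)=(2,3)\ \text{ for }a_i=1.$$
The following vectors are accepted, each with a *bonus* $\beta$.

- **Low stop at round $i$.** The earlier rounds are played and all remaining coordinates equal $1$. The bonus is $n-i$.
- **High stop at round $i$.** The earlier rounds are played, $u_i=v_i=2$, and all remaining coordinates equal $3$. The bonus is $n-i$.
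- **Complete play.** All rounds are played and $\psi(a,b)$ is false. The bonus is $0$.

Take a polynomial-size circuit for this set that also has, for each $\beta$, a gate indicating that the bonus is $\beta$. Let $o_\beta$ be the output of that gate as computed from its auxiliary label, with $o_\beta=0$ at walls.

Apply Theorem 3 with $\kappa=[w_n=1]$ and $R=1$. Each auxiliary feature lists its eight labels once, with a wall between consecutive labels and at both ends.

Let $P$ be the number of core features and put $\tau=16P$. Add binary tail features $t_1,\dots,t_{\tau+n}$ and define
$$h=E+\sum_{\beta=0}^{n-1}2^{-\tau-\beta}o_\beta-\sum_{l=1}^{\tau+n}2^{-l}t_l .$$
After scaling by $2^{\tau+n}$, this is an additive integer function.

**Theorem 4.** *The classifier $[h>0]$ satisfies $D\le 2P+\tau+n-1$ if and only if $\Psi$ is true.*

### 3.2. Number of Leaves

Put $k=36n+1$ and $N=n(k+1)$. A word $\omega\in\{0,1\}^N$ consists of $n$ blocks of $k+1$ bits. In block $i$, the majority of the first $k$ bits gives $a_i$, and the last bit gives $b_i$. The word is *bad* if $\psi(a,b)$ is false.

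There are now $N$ rounds. The main features and their label sequences are:

- two features $u_i,v_i$ for each round $i$, with sequence $1,2,3,4,2,1$;
- $m_i=2(N-i)+1$ *ballast* features for each round $i$, with sequence $1,2,3,1$;
- one *final* feature, placed after all rounds, with sequence $1,2,3,1$.

In this subsection we describe vectors by their labels. Round $i$ is *played* if all its ballast labels are $1$ and $(u_i,v_i)$ is either $(2,3)$, encoding $\omega_i=0$, or $(3,2)$, encoding $\omega_i=1$. The following vectors are accepted.

- **Stop at round $i$.** The earlier rounds are played and $u_i=v_i=4$. The ballast labels of round $i$ are arbitrary in $\{2,3\}$, and all later main labels are $1$.
- **Complete play.** All rounds are played. The final label is $2$ or $3$ if $\omega$ is bad, and $1$ otherwise.

Apply Theorem 3 to a polynomial-size circuit for this set, with $R=N+1$ and
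$$\kappa=N+1-\sum_{i=1}^N(N+1-i)\,[u_i=4].$$
The tag is $i$ for a stop at round $i$, and $N+1$ for a complete play. Each auxiliary feature lists its labels by decreasing summand and then again in reverse order. Every core feature has a wall between consecutive labelled cells and at both ends.

Two cells of a feature with the same label are *twins*. By construction, all cells between two twins have smaller summands than the twins.

Let $S$ be the set of accepted core cells. The cells of $S$ with a common label vector form a *bundle*, which is a product of single cells and twin pairs. A tree on the core features is *separating* if each leaf meets at most one bundle. Let $\sigma$ be the minimum, over separating trees, of the number of leaves that meet $S$.

**Theorem 5.** *If the circuit has $G$ gates, then $|S|=2^{G+1+\sum_i m_i}(N+4)4^{N-1}$. Moreover, $\Psi$ is true if and only if*
$$\sigma\le\sigma_0:=3^N+\sum_{i=1}^N3^{i-1}2^{m_i}+3^{N-n}-1 .$$

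To isolate the stops of a round, a tree must cut the twins of one of the two continuations. It then pays for that continuation twice, and the choice of continuation is its move.

To express $\sigma$ through $L$, fix $r\ge1$ and add $2r+1$ tail features with cells $0,1,2$. These cells have *losses* $0$, $r+1$ and $1$, respectively. We also call the middle cell a wall. Define
$$h=(2r+2)(r+1)E+(r+1)-\sum_{l=1}^{2r+1}\operatorname{loss}(t_l).$$

**Theorem 6.** *Let $M$ be the number of core cells and $Q=\binom{2r+1}{r+1}$. The classifier $[h>0]$ satisfies*
$$2\cdot4^r|S|+Q\sigma-1\ \le\ L\ \le\ 2\cdot4^r|S|+Q\sigma+M .$$

The first term is known in advance and $M$ does not depend on $r$. Hence $L$ reveals $\sigma$ when $r$ is large.

### 3.3. Single Trees and Equal Weights

Consider a directed acyclic graph with $n$ vertices, fan-in at most two, and one sink. Associate with it the clause $\neg x_v\vee\bigvee_{u\to v}x_u$ for each vertex $v$, and the unit clause $x_{\rm sink}$. This unsatisfiable formula is the pebbling formula with all variables negated. Let $d\le n$ be the minimum depth of a decision tree that finds a falsified clause under every assignment.

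We use two published results. The number $d$ equals the reversible pebbling price of the graph (Chan, 2013; see also de Rezende et al., 2020, Corollary 1.5). Deciding whether this price is at most a given number is PSPACE-complete (Chan et al., 2015, Theorem 3.2).

Form a cyclic list $C_1,\dots,C_m$ with $m=2(n+2)$. The even positions hold the $n+1$ clauses and a unit clause $x_0$ on a new variable. The odd positions hold the constant *true*.

Introduce Boolean variables $z_1,\dots,z_m$ and $t$. Index $j$ is *selected* if $z_j=1$ and $z_i=0$ for all $i\notin\{j,j+1\}$. At most one index is selected. Define
$$f(x,z,t)=[\,t=0\text{ and some selected index }j\text{ has }C_j(x)\text{ true}\,].$$

Give cost $1$ to each vertex variable, cost $n$ to $x_0$, and cost $2n$ to each $z_j$. These costs sum to $c=2n(m+1)$. Give cost $2c$ to $t$. Let $\Delta$ be the minimum, over decision trees for $f$, of the largest total cost of a path.

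**Theorem 7.** *We have $\Delta=2c+2n(m-1)+n+d$. This value is attained by a tree that queries $t$ only at the end of a path, after establishing that a particular $j$ is selected and that $C_j$ is true.*

A falsified clause breaks the cycle and lets the tree skip one expensive variable $z_j$. Theorem 2 follows by replacing each variable with a block of features whose size is proportional to its cost.

## 4. Conclusions

The born-again problem is PSPACE-complete under all four objectives, already for two-class stump ensembles. Unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm computes the optimal size, even with free calls to a SAT or integer programming solver. The same conclusion holds for the approximations in Theorem 2.

Two questions about two-class stumps remain open. One is the complexity when all weights are equal. The other is how well the number of leaves can be approximated, since Theorem 6 produces only a small relative gap.

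## Supplementary Material – Proofs

The proofs of Theorems 1 and 2 use Theorems 3–7, which are proved independently of them below.

### Proof of Theorem 1

*Membership.* Let $H$ be the total number of split levels. Let $\Lambda(B,\delta)$ be the fewest leaves of a faithful tree of depth at most $\delta$ on a region $B$.

This value is $1$ if the classifier is constant on $B$, which can be tested by enumerating cells. Otherwise it is infinite for $\delta=0$. For $\delta>0$ it is the minimum of $\Lambda(B',\delta-1)+\Lambda(B'',\delta-1)$ over all splits of $B$.

The recursion has depth at most $H$, and finite values are at most $2^H$. Evaluating it without memoization takes polynomial space. The values for $\delta\le H$ on the whole grid determine all four optima.

*Hardness.* Theorem 4 handles depth. For leaves, choose the least $r$ with $2^r>M+1$. This $r$ is polynomial, and $Q\ge2^r$. By Theorems 5 and 6,
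$$\Psi\text{ is true}\iff L\le2\cdot4^r|S|+Q\sigma_0+M .$$
The bound is computable in polynomial time. Both constructions are two-class stump ensembles of polynomial description length. For a hierarchy, use the reduction for its first objective and give the second objective its trivial bound, $H$ or $2^H$. ∎

### Proof of Theorem 2

Let $q$ be the number of variables of $f$, and let $k$ be a scaling parameter. Replace each variable $\xi$ by a block of $k\cdot\operatorname{cost}(\xi)$ features, so that $p=3ck$.

When $\xi$ is queried, one of the two answers lowers the optimal remaining cost by at most $\operatorname{cost}(\xi)$. We call the rule that always gives such an answer *the adversary*. Against it, variables of total cost at least $\Delta$ are fixed before $f$ is determined.

**Part (a).** Use binary features, and let each variable be the OR of its block.

The resulting function has a tree of polynomial size. Scan the $z$-blocks in order, leave each block at its first $1$, and output $0$ upon finding a third nonzero block. This creates $O(p^3)$ leaves. Where an index $j$ is selected, scan in the same way the at most three blocks of $C_j$ and the block of $t$.

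Simulating an optimal tree for $f$ gives $D\le k\Delta$. Conversely, answer $0$ in each block until its last feature is queried, and answer that query as the adversary does. An unfinished block can still take either value, so the finished blocks at a leaf must determine $f$. Hence $D=k\Delta$.

An estimate within $p^{1-\varepsilon}$ determines $\Delta$, and thus $d$, once $k>2p^{1-\varepsilon}$. A polynomially large $k$ satisfies this condition.

**Part (b).** Use features with cells $0,1,2$. A variable equals $1$ if some feature of its block is in the middle cell. Let $X_v$, $Z_j$ and $Y$ count such features in the blocks of $x_v$, $z_j$ and $t$. These counts are additive.

Put $s_j=1$ for odd $j$. For even $j$, let $U_j$ be the sum of the counts of the positive literals of $C_j$, and put
$$s_j=\begin{cases}2pU_j+1-2X_v&\text{if $C_j$ contains }\neg x_v,\\ 2pU_j-1&\text{if $C_j$ has no negative literal.}\end{cases}$$
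Then $s_j$ is odd, $|s_j|\le5p^2$, and $s_j>0$ exactly when $C_j$ is true. Let $W=10p^3$.

*Depth two, two classes.* Define
$$h=\sum_{j\text{ odd}}Z_j(1+W^2Z_{j+1})+W\sum_{j\text{ even}}Z_js_j-W^3\Big(Y+\sum_{\{i,j\}}Z_iZ_j\Big),$$
where the last sum runs over pairs of distinct indices that are not cyclically consecutive.

The first two terms total at most $p+W^2p^2+W^2/2<W^3$. So if the last parenthesis is nonzero, then $h<0$ and $f=0$. Otherwise, either all $Z_j$ vanish and $h=f=0$, or some $j$ is selected.

- If $j$ is odd, then $h=Z_j>0$ when $Z_{j+1}=0$, and $h\ge W^2/2$ otherwise.
- If $j$ is even, then $h=WZ_js_j+Z_{j+1}$ has the sign of $s_j$.

Thus $[h>0]=f$. Since $h$ is quadratic in the counts, trees of depth two realize it.

*Stumps.* The odd integer $\alpha_j=2Z_j-1-2p\sum_{i\notin\{j,j+1\}}Z_i$ is positive exactly when $j$ is selected. Use a default class with score $0$ and, for each $j$, three classes with the additive scores
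$$W^2\alpha_j,\qquad W^2\alpha_j+Ws_j,\qquad W^2\alpha_j+Ws_j+1-2Y .$$
The default class wins if no index is selected. If $j$ is selected and $C_j$ is false, the first class of $j$ wins. If $C_j$ is true, the second wins when $t=1$ and the third wins when $t=0$. In particular, the class determines $f$.

Both ensembles have polynomially bounded coefficients, so equal weights suffice. We show that both satisfy
$$2^{k\Delta-q}\le L\le2^{k\Delta+q+1}.\tag{1}$$

*Upper bound.* A block of $b$ features can be evaluated with $2^{b+1}-1$ leaves. Substituting these trees into the tree of Theorem 7 gives at most $2^{k\Delta+q}$ leaves.

For the stump ensemble, the class is already constant on leaves reached after reading $t$. On the other leaves it does not depend on the block of $t$. Splitting those leaves completely in the remaining $kc$ features adds at most $3^{kc}\le2^{k\Delta}$ leaves.

*Lower bound.* Walk down a faithful tree, giving each feature a value when it is first split. If it is not the last unassigned feature of its block, choose $0$ or $2$ by a fair coin. These values lead to different children. If it is the last one, choose $0$ or $1$ according to the adversary's answer for the block.

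At a leaf, the finished blocks determine $f$, so at least $k\Delta-q$ coins have been tossed. Different coin sequences reach different leaves. Each leaf therefore has probability at most $2^{-(k\Delta-q)}$, which proves (1).

By (1), an estimate of $L$ within a factor $2^{p^{1-\varepsilon}}$ determines $\Delta$ once $k>2(p^{1-\varepsilon}+q+1)$. Again a polynomially large $k$ suffices. ∎

### Proof of Theorem 3

The *recorded output* of a gate is the NAND of the two bits in its label. List the following additive expressions $e_1,e_2,\dots$, in this order.

1. For each wire entering a gate: the value of its source, minus the corresponding bit in the gate's label. The source is an input bit or a recorded output.
2. The recorded output of the output gate, minus $1$.
3. For each gate: $\kappa(y)$ minus the gate's tag.

Let the integer $Z\ge1$ bound all $|e_l|$, and set $E=\sum_l(4Z)^le_l$. If integers $c_l$ satisfy $|c_l|\le2Z$ and are not all zero, then $\sum_l(4Z)^lc_l$ has the sign of the last nonzero $c_l$. This applies both to values of $E$ and to differences of two values.

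Thus $E=0$ exactly when all expressions vanish, and property 1 follows by induction along the circuit.

Raising a main label lowers at least one wire expression and raises no expression. This gives property 2.

Changing the label of a gate alters one of its two wire expressions or its tag expression. If the tag rises, the last altered expression is the tag expression, which falls. This gives property 3. ∎

### Proof of Theorem 4

Both sums in the definition of $h$ lie in $[0,1)$. So if $E\ne0$, the sign of $E$ determines the class. At an accepted core cell $x$ with bonus $\beta$, the class is $1$ exactly when $t_1=\dots=t_{\tau+\beta}=0$.

We write $l\,|\,l+1$ for the split between cells $l$ and $l+1$. A split on feature $j$ *borders* $x$ if $x_j$ is one of these two cells. Exactly $2P$ core splits border each accepted cell.

*Suppose that $\Psi$ is true.* Fix a winning existential strategy, extended arbitrarily to histories that deviate from it. We build a tree.

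Whenever the current region contains no accepted core cell, split all core features completely. The resulting leaves have depth at most $16P=\tau$, since each core feature has at most 16 split levels.

Otherwise, process the rounds in order. In round $i$, first split $1|2$ on $u_i$ if the strategy recommends $a_i=0$, and on $v_i$ if it recommends $a_i=1$. On the left, only the low stop remains. On the right, split $2|3$ on both $u_i$ and $v_i$. This identifies either the high stop or the value $a_i$. In the latter case, split $1|2$ on $w_i$ and continue.

Once a stop or a complete play $x$ is identified, perform the remaining splits that border $x$, and then test $t_1,\dots,t_{\tau+\beta}$.

Every core split on the path of $x$ borders $x$, except the first split of each round played with the recommended value. A stop at round $i$ has at most $i-1$ such rounds and bonus $n-i$. An accepted complete play falsifies $\psi$, so it has at most $n-1$ such rounds and bonus $0$. The depth is therefore at most $2P+\tau+n-1$.

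*Suppose that $\Psi$ is false.* Take any faithful tree and an accepted core cell $x$. The leaf containing $(x,0)$ has class $1$ and contains no wall. Its path therefore has two splits delimiting each core feature, and it tests $t_1,\dots,t_{\tau+\beta}$.

Call $x_j$ a *peak* if feature $j$ is auxiliary, or if it is main and $x_j\in\{1,3\}$. Moving from a peak to either neighbor makes $E$ negative. So the two delimiting splits on that feature border $x$.

Call a split *wasted for $x$* if it is on a feature where $x$ has a peak and does not border $x$. The leaf containing $(x,0)$ then has depth at least
$$2P+\tau+\beta+\#\{\text{splits on its path wasted for }x\}.\tag{2}$$

Fix a winning universal strategy and walk down the tree in $n$ phases. At the start of phase $i$, we maintain the following invariant.

- Values have been fixed for the first $i-1$ rounds, and no auxiliary feature has been split.
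- The current region contains $(x,0)$ for every accepted $x$ that extends these values.
- The path has $i-1$ splits that are wasted for all such $x$.

Some splits leave all these cells on one side: those on earlier rounds, those on the tail, and the splits $0|1$ and $3|4$ on main features. We follow that side. The region contains both a stop and auxiliary walls, so it is not a leaf, and another kind of split must eventually occur. There are four cases.

1. *It is on an auxiliary feature.* The two stops of round $i$ have different tags, so they occupy distinct, nonadjacent cells of this feature. The split is wasted for one of them.
2. *It is $2|3$ on a main feature of a round $\ge i$.* It is wasted for the low stop.
3. *It is $1|2$ on a main feature of a round $\ge i$, other than $u_i$ and $v_i$.* It is wasted for the high stop.
4. *It is $1|2$ on $u_i$ or $v_i$.* Choose $a_i$ so that this feature equals $3$, choose $b_i$ by the universal strategy, and go right. The invariant holds for the next phase.

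In cases 1–3, bound (2) for the stop in question is at least $2P+\tau+(n-i)+i$. If case 4 occurs in every phase, we obtain an accepted complete play with $n$ wasted splits. Either way, the depth is at least $2P+\tau+n$. ∎

### Proof of Theorem 5

*Counting $S$.* The pair $(u_i,v_i)$ has four possible cells in a played round, one in a stopping round, and four after a stop. Each ballast, final or auxiliary feature then contributes a factor two. Summing over the $N$ stopping rounds and the complete plays gives $2^{G+1+\sum m_i}(N4^{N-1}+4^N)$.

*A recurrence for $\sigma$.* Put $V(\omega)=1+[\omega\text{ is bad}]$ for $|\omega|=N$. For $|\omega|=i-1<N$, put
$$V(\omega)=2^{m_i}+V(\omega0)+V(\omega1)+\min\{V(\omega0),V(\omega1)\}.$$
Backward induction gives
$$V(\omega)\le2^{m_i}\quad\text{whenever }|\omega|=i\ge1.\tag{3}$$
We claim that $\sigma=V(\emptyset)$.

For the upper bound, suppose that a prefix $\omega$ of length $i-1$ has been identified. Split $u_i$ completely if $V(\omega0)\le V(\omega1)$, and split $v_i$ completely otherwise. The two cells with label $2$ lead to the cheaper continuation, and the cell with label $3$ leads to the other. In the cell with label $4$, splitting the ballast of round $i$ separates the stops into $2^{m_i}$ leaves. After round $N$, split the final feature if $\omega$ is bad. At most $V(\emptyset)$ leaves meet $S$.

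For the lower bound, fix a separating tree and let $|\omega|=i-1$. Choose cells for all main features of the first $i-1$ rounds so that these rounds are played according to $\omega$. We call the set of all cells of $S$ with these coordinates an *$\omega$-section*.

We show by backward induction that each $\omega$-section $X$ meets at least $V(\omega)$ leaves. For $|\omega|=N$, it meets $V(\omega)$ bundles, which suffices.

Otherwise, partition $X$ into the stops at round $i$ and the sets $X_0,X_1$ in which round $i$ encodes $0$ or $1$. These three parts share no bundle, so they meet disjoint sets of leaves. They meet at least $2^{m_i}$, $V(\omega0)$ and $V(\omega1)$ leaves, respectively.

Let $\nu$ be the deepest node whose region contains $Y=X_0\cup X_1$. It is not a leaf, and it divides $Y$ along some feature $j$. This feature does not belong to an earlier round, because those coordinates are fixed in $X$.

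*Case 1: feature $j$ belongs to round $i$.* If $j=u_i$, the extreme coordinates of $Y$ are the twins with label $2$, so the split separates them. Then $X_0$ contains an $\omega0$-section on each side, and it meets at least $2V(\omega0)$ leaves. The same argument applies to $X_1$ if $j=v_i$. For a ballast feature, it applies to $X_0$ using the twins with label $1$. In each case the total is at least $V(\omega)$.

*Case 2: feature $j$ is a later main feature or an auxiliary feature.* Let $Z$ be the intersection of $X$ with one of its $2^{m_i}$ stop bundles at round $i$. Compare the intervals spanned by $Z$ and $Y$ in each feature.

- In earlier rounds, they are the same single cell.
- In round $i$, the interval of $Z$ lies inside that of $Y$.
- In later main features, $Z$ has label $1$, so its interval contains that of $Y$.
- In auxiliary features, $Z$ has tag $i$ and $Y$ has larger tags, so again the interval of $Z$ contains that of $Y$.

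Suppose that $Z$ lies in one leaf. Since the intervals intersect in every feature, no split can send all of $Z$ one way and all of $Y$ the other. Hence $Z$ reaches $\nu$. The split at $\nu$ divides the interval of $Y$ in feature $j$, so it also divides $Z$, a contradiction.

The stops therefore meet at least $2\cdot2^{m_i}$ leaves. By (3), the total is at least $V(\omega)$. This proves the claim.

*Evaluating the recurrence.* Consider a controller who generates $\omega$ bit by bit. Before each bit, it chooses which value has probability $2/3$. Let $\pi$ be the smallest probability of a bad word that it can achieve.

Conditional on a prefix, this probability obeys $\pi(\omega)=\frac13\big(\pi(\omega0)+\pi(\omega1)+\min\{\pi(\omega0),\pi(\omega1)\}\big)$. Comparing with the recurrence for $V$ gives
$$\sigma=3^N+\sum_{i=1}^N3^{i-1}2^{m_i}+3^N\pi .$$

If $\Psi$ is true, the controller favors the winning value of $a_i$ throughout block $i$. By Hoeffding's inequality, each majority fails with probability at most $e^{-k/18}$. Hence $\pi\le ne^{-2n}<3^{-n}$, and $\sigma\le\sigma_0$.

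If $\Psi$ is false, each $b_i$ equals the winning universal reply with conditional probability at least $1/3$. Hence $\pi\ge3^{-n}$, and $\sigma>\sigma_0$. ∎

### Proof of Theorem 6

If $E\ne0$, its sign determines the class. If $E=0$, the class is $1$ exactly when the total loss is at most $r$.

Call a tail without walls *light* if at most $r$ of its coordinates equal $2$, and *critical* if exactly $r+1$ do. There are $4^r$ light tails and $Q$ critical tails.

Let $A$ be the set of cells $(x,t)$ with $x\in S$ and $t$ light, so that $|A|=4^r|S|$. A *critical cell* is a cell $(x,t)$ with $x\in S$ and $t$ critical. Cells of $A$ have class $1$, and critical cells have class $0$.

**Lower bound.** We count three disjoint families of leaves in a faithful tree.

*Leaves meeting $A$.* Every neighbor of a cell of $A$ has a wall coordinate and class $0$. Each cell of $A$ is therefore a leaf by itself. This gives $|A|$ leaves.

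*Leaves containing critical cells.* First, a core region on which $E\le0$ meets at most one bundle. Indeed, let $x,x'\in S$ lie in it. Replacing $x_j$ by $x'_j$ cannot raise $E$ above $0$, and neither can the reverse replacement in $x'$. So $x_j$ and $x'_j$ have equal summands, and hence equal labels.

Now restrict the tree to one critical tail. Its leaves that meet $S$ have class $0$, so $E\le0$ on them. The restricted tree is thus separating and has at least $\sigma$ such leaves.

No leaf contains critical cells $(x,t)$ and $(x',t')$ with $t\ne t'$. Otherwise it would contain $(x,\min(t,t'))\in A$, where the minimum is taken coordinatewise. This gives $Q\sigma$ leaves.

*Other leaves.* Exactly $|A|-1$ nodes have two children meeting $A$. Let $\nu$ be such a node, splitting feature $j$ between cells $l$ and $l+1$. One of these cells is a wall. Assume that it is $l+1$, the other case being symmetric.

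In the right child, choose $(x,t)\in A$ with the smallest coordinate $j$. Its leaf excludes the coordinate $l+1$. So its path has a first node $\nu'$ below $\nu$ that splits feature $j$ and sends $(x,t)$ to the right. Let $\delta(\nu)$ be the left child of $\nu'$. By minimality, $\delta(\nu)$ does not meet $A$.

Nor does $\delta(\nu)$ contain a critical cell. If $j$ is a tail feature, then $\delta(\nu)$ is confined to its wall. If $j$ is a core feature, then $\delta(\nu)$ has the same tail intervals as $\nu'$. A critical cell $(x',t')$ in $\delta(\nu)$ would then put $(x',t)\in A$ there as well.

The node $\delta(\nu)$ determines $\nu$. Its parent identifies $j$, and its position as a left or right child identifies which of the two symmetric cases occurred. For a left child, $\nu$ is the unique ancestor whose split creates the lower end of its interval in feature $j$.

The nodes $\delta(\nu)$ are thus distinct. They avoid $A$ while their parents meet $A$, so their subtrees are disjoint. This gives $|A|-1$ further leaves, and altogether $L\ge2|A|+Q\sigma-1$.

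**Upper bound.** Take an optimal separating tree. By further splits, trim each of its $\sigma$ leaves that meet $S$ to the smallest region containing its part of $S$. Split everything else into single core cells. These give at most $M$ leaves, each of constant class.

In a trimmed region, each core feature ranges over a single cell or from one twin to the other. Hence $E\le0$ there, with equality exactly when every coordinate is an endpoint of its interval. Continue in each trimmed region as follows.

1. Process the tail features in order. While fewer than $r$ coordinates equal to $2$ have been seen, split the next feature into its three cells. The middle part is a leaf of class $0$.
2. Once $r$ such coordinates have been seen, cut off the cells $\{1,2\}$ of each remaining tail feature. Each part cut off is a leaf of class $0$.
3. Split each core feature with two twins into the left twin, the interior, and the right twin. The interior is a leaf of class $0$.

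Suppose that the region contains $a$ cells of $A$. They end in $a$ leaves. Each three-way split has exactly two parts meeting $A$, so steps 1 and 3 create $a-1$ leaves of class $0$.

A leaf created in step 2 corresponds to $r$ tail positions together with one later position. There are $Q$ such leaves. Summing over the $\sigma$ regions gives $L\le2|A|+Q\sigma+M$. ∎

### Proof of Theorem 7

*Upper bound.* Find a falsified clause $C_i$ at cost at most $d$. Read $z_{i+1},z_{i+2},\dots,z_{i-1}$ cyclically until the first $1$. If there is none, only $i$ can be selected, so $f=0$.

If the first $1$ is $z_j$, only $j-1$ and $j$ can be selected. Index $j-1$ cannot make $f$ true, because either $j-1=i$ or $z_{j-1}=0$. Read all remaining $z$-variables except $z_{j+1}$, which has not been read. If $j$ is selected, evaluate $C_j$ at cost at most $n$. If $C_j$ is true, read $t$. The total cost is at most $d+2n(m-1)+n+2c$.

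*Lower bound.* Walk down any tree for $f$, answering $t=0$ and $x_0=1$. Answer the vertex variables so that no clause is falsified before $d$ of them have been queried. This is possible because some answer always lowers the remaining search depth by at most one.

As long as no $z$-variable has been queried, $f$ is undetermined. So one of the following two events occurs first. Write $\mathbf e_j$ for the $j$th unit vector.

*Some $z_{j+1}$ is queried while fewer than $d$ vertex variables have been queried.* Answer $1$. Extend the answers to a full assignment $x$ with $x_0=1$ and $C_j$ true, and keep $t=0$.

The vectors $z$ with $z_{j+1}=1$ and $f=1$ are then $\mathbf e_j+\mathbf e_{j+1}$, together with both or neither of $\mathbf e_{j+1}$ and $\mathbf e_{j+1}+\mathbf e_{j+2}$. Their number is odd. A leaf that leaves some $z$-variable unread contains an even number of them. Hence some leaf of class $1$ reads every $z$-variable, and it must also read $t$. Its cost is at least $2c+2nm$, which suffices because $d\le n$.

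*The tree queries $d$ vertex variables before any $z$-variable.* Take $j$ with $C_j=x_0$, and complete the answers with $z=\mathbf e_j+\mathbf e_{j+1}$, $x_0=1$ and $t=0$. Then $f=1$.

Flipping $t$, $x_0$, or any $z_i$ with $i\notin\{j,j+1\}$ makes $f$ zero. So does flipping both $z_j$ and $z_{j+1}$. The path therefore reads $t$, $x_0$, and at least $m-1$ of the $z$-variables. Its cost is at least $d+2c+n+2n(m-1)$. ∎
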